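\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}_\Pi}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Log-concave sampling:\\ A short proof that MALA is fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dwivedi, Chen, Wainwright and Yu on
the mixing time of the Metropolis-adjusted Langevin algorithm (MALA) for a
smooth, strongly log-concave density on $\R^d$. Completing a square shows
that, for step sizes up to $1/(Ld)$, every transition distribution of MALA
dominates one half of a Gaussian distribution. Bessel's inequality and the
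Poincar\'e inequality of the target then show that each step contracts the
variance. No concentration bound, isoperimetric argument or conductance
estimate is needed, and the chain need not be lazy. For condition number
$\kappa$ and a $\beta$-warm start, the proof gives total variation error
$\delta$ within $10\,d\kappa\log(2\beta/\delta)$ steps at step size $1/(Ld)$,
and it gives the original bound at the original step size.
\end{abstract}

\section{Introduction}

Many computations in statistics require samples from a density that is known
only up to normalization,
\begin{equation}\label{eq:target}
  \pi(x)\propto e^{-f(x)},\qquad x\in\R^d .
\end{equation}
When $\nabla f$ is available, a common choice is the Metropolis-adjusted
Langevin algorithm, or MALA \citep{RT96}. It proposes a noisy gradient step and
then accepts or rejects it so as to preserve $\pi$. Suppose that $f$ is
$L$-smooth and $m$-strongly convex, and let $\kappa=L/m$. Without the
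accept-reject step, the guarantees for total variation (TV) error $\delta$ are
polynomial in $1/\delta$ \citep{Dal17}. \citet[Theorem~1]{DCWY19} proved that
with it, roughly $\max\{d\kappa,d^{0.5}\kappa^{1.5}\}\log(1/\delta)$ steps
suffice from a warm start.

Their proof has five stages. A concentration inequality places most of the
target's mass in a ball. The acceptance probability is bounded inside this
ball. The transitions from nearby points are shown to overlap. An isoperimetric
inequality converts the overlap into a bound on the $s$-conductance. Finally,
the theorem of \citet{LS93} for lazy chains converts that bound into a mixing
time.

Later analyses of MALA in this setting have also gone through conductance.
\citet{CDWY20} and \citet{LST20} improved the dependence on the start and on
$\kappa$. \citet{Che21} and \citet{WSC22} used larger steps to reduce the
dimension dependence from a warm start to $\sqrt d$, up to logarithms, and
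\citet{CG23} gave a simpler and more general proof of that rate. \citet{LT26}
removed the ball: they bounded the acceptance probability at every state for
step sizes of order $1/(Ld\kappa)$, and deduced a spectral gap of order
$1/(d\kappa^2)$. The result closest to ours is that of
\citet[Remark~2.4]{Qin26}, who obtained a right spectral gap of order
$1/(d\kappa)$ at step size $1/(2Ld)$. These last two papers work with
isoperimetry and Cheeger-type inequalities. Such inequalities control only the
top of the spectrum, so they yield mixing times for the lazy chain.

The method closest to ours is that of \citet[Theorem~2]{AP26}. They showed that
a chain which dominates a suitable smoothing kernel inherits a right spectral
gap from the Poincar\'e inequality of its target. They constructed such kernels
for random walk Metropolis and for chains that dominate a ball walk.

\paragraph{Our contributions:}
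We prove the theorem of \citet{DCWY19} in full from two short lemmas. The first
shows that MALA dominates the simplest smoothing kernel one could ask for,
namely its own Gaussian proposal with a slightly smaller variance. The second
turns this domination into a contraction of the variance. Its proof is the
smoothing argument of \citet{AP26} with one change: we compare the smoothed
function with the image of the test function under one step of the chain, and
not with the test function itself. This bounds the one-step loss of variance,
the quantity used by \citet{Fil91}, and so it makes laziness unnecessary.

We do not claim the rate $d\kappa$ as new. Nor do we claim priority for
acceptance bounds that hold at every state, since \citet{LT26} prove one and
the analysis of \citet{Qin26} already reaches step sizes of order $1/(Ld)$.
What we add is the Gaussian minorization and the direct passage from it to the
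mixing time of the unmodified chain. Apart from basic real analysis, the only
result that the proof quotes is the classical Poincar\'e inequality for
strongly log-concave measures.

Section~\ref{sec:background} defines the algorithm and lists the assumptions.
We state the results in Section~\ref{sec:results}, prove the theorem in
Section~\ref{sec:proofs}, and describe the limits of the method in
Section~\ref{sec:discussion}.

\paragraph{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm and $\phi_t$ for the density of
$\N(0,tI_d)$. The distribution with density $\pi$ is $\Pi$, and $\E_\Pi$ and
$\Var$ are the mean and variance under it. For distributions $\mu$ and $\mu'$,
we set $\tv{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. All sets and functions are Borel
measurable.

\section{Background and problem set-up}\label{sec:background}

This section describes the chain and records the two standard inequalities on
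which the proof relies.

\subsection{MALA and its mixing}

Fix a step size $h>0$, and let $F(x):=x-h\nabla f(x)$ be the gradient step.
From the state $x$, MALA proposes $z\sim\N(F(x),2hI_d)$. It moves to $z$ with
probability $\min\{1,R(x,z)\}$, where
\begin{equation}\label{eq:ratio}
  R(x,z):=\frac{\pi(z)\,\phi_{2h}(x-F(z))}{\pi(x)\,\phi_{2h}(z-F(x))},
\end{equation}
and otherwise it remains at $x$. Let $\T_x$ be the law of the next state, and
let $\T^k(\mu_0)$ be the law after $k$ steps from the initial distribution
$\mu_0$. For a bounded function $u$, put $Tu(x):=\int u\,d\T_x$.

The function $\pi(x)\phi_{2h}(z-F(x))\min\{1,R(x,z)\}$ is symmetric in $x$ and
$z$, so the chain is reversible with respect to $\Pi$. It follows that
$\E_\Pi Tu=\E_\Pi u$. It also follows that if $\mu_0$ has density $u$ with
respect to $\Pi$, then $\T^k(\mu_0)$ has density $T^ku$. We call $\mu_0$
\emph{$\beta$-warm} if $\mu_0(A)\le\beta\,\Pi(A)$ for every set $A$. In that
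case $\beta\ge1$, and the density can be chosen with $0\le u\le\beta$.

\subsection{Problem set-up}

As in \citet{DCWY19}, the function $f$ in~\eqref{eq:target} is continuously
differentiable, and there are constants $0<m\le L$ such that
\begin{equation}\label{eq:assumption}
  \frac m2\norm{y-x}^2\le f(y)-f(x)-\nabla f(x)^\top(y-x)
  \le\frac L2\norm{y-x}^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
We use this assumption through two textbook consequences. The first needs only
convexity and smoothness \citep[Theorem~2.1.5]{Nes04}:
\begin{equation}\label{eq:convex}
  f(x)-f(z)\ge\nabla f(z)^\top(x-z)+\frac1{2L}\norm{\nabla f(x)-\nabla f(z)}^2
  \qquad\text{for all }x,z\in\R^d.
\end{equation}
It implies that $F$ is $1$-Lipschitz when $h\le2/L$. The second is the
Poincar\'e inequality \citep[Theorem~4.1]{BL76}:
\begin{equation}\label{eq:poincare}
  m\Var(g)\le\E_\Pi\norm{\nabla g}^2
  \qquad\text{for all bounded Lipschitz }g:\R^d\to\R.
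\end{equation}
Appendix~\ref{app:basic} gives details on both.
Inequality~\eqref{eq:poincare} concerns the target alone. Up to a constant
factor, it is a consequence of the isoperimetric inequality that
\citet{DCWY19} quote, so we assume no more about $\Pi$ than they do.
Table~\ref{tab:compare} compares the ingredients of the different proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Analysis} & \textbf{Steps} & \textbf{Route to the mixing time}\\
\midrule
\citet{DCWY19} & $\max\{d\kappa,d^{0.5}\kappa^{1.5}\}$
  & overlap, isoperimetry, $s$-conductance, laziness\\
\citet{WSC22} & $d^{0.5}\kappa$
  & overlap, isoperimetry, $s$-conductance, laziness\\
\citet{LT26} & $d\kappa^2$
  & overlap, isoperimetry, Cheeger, laziness\\
\citet{Qin26} & $d\kappa$
  & overlap, isoperimetry, Cheeger, laziness\\
This paper & $d\kappa$ & Bessel and Poincar\'e inequalities\\
\bottomrule
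\end{tabular}
\caption{Warm-start bounds for MALA with a fixed step size, omitting constants
and logarithmic factors. Each analysis first estimates the acceptance
probability. The last column lists the tools it uses after that.}
\label{tab:compare}
\end{table}

\section{Main results}\label{sec:results}

We first state the warm-start theorem, and then draw consequences for a
Gaussian start and for targets that are not strongly log-concave.

\subsection{Mixing from a warm start}

The bound of \citet{DCWY19} is expressed through two functions of
$s\in(0,1/2]$:
\begin{align*}
  r(s)&:=2+2\max\Big\{\Big(\frac{\log(1/s)}{d}\Big)^{0.25},
        \Big(\frac{\log(1/s)}{d}\Big)^{0.5}\Big\},&
  w(s)&:=\min\Big\{\frac{\sqrt m}{r(s)L\sqrt{dL}},\ \frac1{Ld}\Big\}.
\end{align*}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assumption}, and let $\mu_0$ be $\beta$-warm. For every step
size $0<h\le1/(Ld)$ and every integer $k\ge0$, MALA satisfies
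\begin{equation}\label{eq:geometric}
  \tv{\T^k(\mu_0)-\Pi}\le\frac{\sqrt\beta}{2}\,e^{-mhk/10}.
\end{equation}
In particular, let $\delta\in(0,1]$ and $c\in(0,1]$, and take
$h=c\,w(\delta/(2\beta))$. Then $\tv{\T^k(\mu_0)-\Pi}\le\delta$ whenever
\begin{equation}\label{eq:original}
  k\ge\frac{10}{c}\log\Big(\frac{2\beta}{\delta}\Big)
  \max\Big\{d\kappa,\ d^{0.5}\kappa^{1.5}\,r\Big(\frac{\delta}{2\beta}\Big)\Big\}.
\end{equation}
\end{theorem}
\noindent We prove this theorem in Section~\ref{sec:proof-main}.

\medskip
The second assertion is Theorem~1 of \citet{DCWY19}, with explicit values for
its universal constants. The first is stronger. It allows the step size
$h=1/(Ld)$, which does not depend on $\beta$ or $\delta$, and then
$k\ge10\,d\kappa\log(2\beta/\delta)$ suffices.

\subsection{Mixing from a feasible start}

Let $x^\star$ be the minimizer of $f$, and let
$\mu_\star=\N(x^\star,L^{-1}I_d)$. Applying~\eqref{eq:assumption} at $x^\star$
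gives $\pi(x)\ge\kappa^{-d/2}\phi_{1/L}(x-x^\star)$. Hence $\mu_\star$ is
$\kappa^{d/2}$-warm, as \citet{DCWY19} observed, and~\eqref{eq:geometric}
yields the following.

\begin{corollary}
Assume~\eqref{eq:assumption}, and let $h=1/(Ld)$ and $\delta\in(0,1]$. Then
$\tv{\T^k(\mu_\star)-\Pi}\le\delta$ for all
$k\ge10\,d^2\kappa\log(\kappa/\delta^{1/d})$.
\end{corollary}

For this start, the longer arguments of \citet{CDWY20} and \citet{LST20} give a
better dependence on $d$.

\subsection{Targets without strong log-concavity}

The proof of~\eqref{eq:geometric} uses the constant $m$ only
through~\eqref{eq:poincare} and the inequality $m\le L$. It therefore also
establishes the next statement.

\begin{corollary}
Let $f$ be convex and $L$-smooth, with $e^{-f}$ integrable. Suppose
that~\eqref{eq:poincare} holds with some $\lambda\in(0,L]$ in place of $m$.
Then for every $\beta$-warm $\mu_0$ and every $0<h\le1/(Ld)$, the
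bound~\eqref{eq:geometric} holds with $\lambda$ in place of $m$.
\end{corollary}

Here MALA runs on $f$ itself, and no quadratic penalty is added.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:aux} states the two lemmas, and Section~\ref{sec:proof-main}
deduces the theorem from them. The lemmas are proved in
Sections~\ref{sec:proof-minor} and~\ref{sec:proof-contract}.

\subsection{Auxiliary results}\label{sec:aux}

The first lemma finds a Gaussian component in every transition, however large
the gradient is at the current state.

\begin{lemma}\label{lem:minor}
Let $0<h<2/L$ and $\theta:=1-hL/2$. For every $x\in\R^d$, we have the
inequality of measures
\[
  \T_x\ \ge\ \theta^{d/2}\,\N\big(F(x),\,2h\theta I_d\big).
\]
\end{lemma}

The second lemma shows that this component alone forces the variance to
decrease.

\begin{lemma}\label{lem:contract}
Let $0<h\le1/(Ld)$. Every bounded function $u$ satisfies
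\[
  \Var(u)\ \ge\ \Big(1+\frac{mh}{4}\Big)\Var(Tu).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $u$ be the density of $\mu_0$ with respect to $\Pi$. Since
$0\le u\le\beta$ and $\E_\Pi u=1$, we have $\Var(u)\le\beta$. The
Cauchy--Schwarz inequality and $k$ applications of Lemma~\ref{lem:contract}
give
\[
  \tv{\T^k(\mu_0)-\Pi}=\frac12\E_\Pi|T^ku-1|
  \le\frac12\sqrt{\Var(T^ku)}
  \le\frac{\sqrt\beta}{2}\Big(1+\frac{mh}{4}\Big)^{-k/2}.
\]
As $mh\le1$, we have $\log(1+mh/4)\ge mh/(4+mh)\ge mh/5$, which
proves~\eqref{eq:geometric}.

The step size $h=c\,w(\delta/(2\beta))$ is at most $1/(Ld)$. For this $h$,
condition~\eqref{eq:original} says exactly that
$mhk/10\ge\log(2\beta/\delta)$. The right side of~\eqref{eq:geometric} is then
at most $\delta/(4\sqrt\beta)\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:minor}}\label{sec:proof-minor}

Fix $x$ and $z$, and write $a=\nabla f(x)$, $b=\nabla f(z)$ and $v=z-F(x)$.
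Then $x-z=ha-v$ and $x-F(z)=h(a+b)-v$. From the definition~\eqref{eq:ratio},
\begin{align*}
  \log R(x,z)
  &=f(x)-f(z)+\frac12v^\top(a+b)-\frac h4\norm{a+b}^2\\
  &\overset{(i)}{\ge}b^\top(ha-v)+\frac1{2L}\norm{a-b}^2
     +\frac12v^\top(a+b)-\frac h4\norm{a+b}^2\\
  &\overset{(ii)}{=}\frac{\theta}{2L}\norm{a-b}^2+\frac12v^\top(a-b)
  \ \overset{(iii)}{\ge}\ -\frac{L}{8\theta}\norm v^2 .
\end{align*}
Step~(i) is inequality~\eqref{eq:convex}, step~(ii) uses
$\norm{a+b}^2-4a^\top b=\norm{a-b}^2$, and step~(iii) completes the square in
$a-b$. The final expression is nonpositive, so it is also a lower bound on
$\log\min\{1,R(x,z)\}$. Since
$\frac1{4h}+\frac{L}{8\theta}=\frac1{4h\theta}$, the density of the accepted
moves satisfies
\[
  \phi_{2h}(v)\min\{1,R(x,z)\}\ \ge\ \phi_{2h}(v)\,e^{-L\norm v^2/(8\theta)}
  \ =\ \theta^{d/2}\phi_{2h\theta}(v).
\]
Rejections only add mass at $x$, and the lemma follows. \qed

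\subsection{Proof of Lemma~\ref{lem:contract}}\label{sec:proof-contract}

The argument adapts the smoothing method of \citet{AP26}. Put
$\sigma^2=2h\theta$, with $\theta$ as in Lemma~\ref{lem:minor}. The step size
condition gives $\theta\ge1-\frac1{2d}$. Hence $\sigma^2\ge h$, and
$\theta^{d/2}\ge\theta^d\ge\frac12$ by Bernoulli's inequality.

Let $\xi\sim\N(0,I_d)$ and $U(y):=\E\,u(y+\sigma\xi)$. Differentiating the
Gaussian density shows that $U$ is smooth, with bounded gradient
$\nabla U(y)=\sigma^{-1}\E[u(y+\sigma\xi)\,\xi]$. The random variables
$1,\xi_1,\dots,\xi_d$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
  \E\big[(u(y+\sigma\xi)-t)^2\big]\ \ge\ (U(y)-t)^2+\sigma^2\norm{\nabla U(y)}^2
  \qquad\text{for all }y\in\R^d,\ t\in\R.
\end{equation}

Set $g:=U\circ F$. Because $F$ is $1$-Lipschitz, the function $g$ is bounded
and Lipschitz, and $\norm{\nabla g(x)}\le\norm{\nabla U(F(x))}$ for almost
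every $x$. Apply Lemma~\ref{lem:minor}, and then~\eqref{eq:bessel} with
$y=F(x)$ and $t=Tu(x)$. For almost every $x$, this gives
\begin{equation}\label{eq:local}
  \int\big(u(z)-Tu(x)\big)^2\,\T_x(dz)
  \ \ge\ \frac12\Big[\big(Tu(x)-g(x)\big)^2+h\norm{\nabla g(x)}^2\Big].
\end{equation}
The left side equals $T(u^2)(x)-(Tu(x))^2$. By stationarity, its mean under
$\Pi$ is $\Var(u)-\Var(Tu)$. Integrating~\eqref{eq:local} therefore yields
\[
  \Var(u)-\Var(Tu)
  \ \overset{(i)}{\ge}\ \frac12\big[\Var(Tu-g)+mh\Var(g)\big]
  \ \overset{(ii)}{\ge}\ \frac{mh}{4}\Var(Tu).
\]
Step~(i) uses the Poincar\'e inequality~\eqref{eq:poincare}. Step~(ii) uses
$mh\le1$ and $\Var(Tu)\le2\Var(Tu-g)+2\Var(g)$. \qed

\section{Discussion}\label{sec:discussion}

The proof is short for two reasons. First, after step~(ii) in
Section~\ref{sec:proof-minor}, the gradients appear only through their
difference. If the terms of $\log R$ are bounded one at a time, as in the
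original proof, then $\norm{\nabla f(x)}$ survives. That is what makes a
high-probability ball necessary and produces the term $d^{0.5}\kappa^{1.5}$
in~\eqref{eq:original}. Second, we keep the acceptance bound pointwise in the
proposal and do not average it. The resulting inequality of measures can be
integrated against a square, so we never have to consider flows between sets.

A reader who prefers the $\frac12$-lazy chain can use the same proof. That
chain satisfies Lemma~\ref{lem:minor} with half the constant,
Lemma~\ref{lem:contract} with $mh/8$ in place of $mh/4$, and
Theorem~\ref{thm:main} with $18$ in place of $10$.

The method does not give the $\kappa\sqrt d$ rate of \citet{WSC22}, and no
bound on the worst-case spectral gap at a fixed step size can. For $\kappa$
bounded away from one, that gap is at most of order
$\max\{\log(\kappa d)/(\kappa d),e^{-c'd}\}$ for a universal $c'>0$; see
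\citet[Proposition~2.3]{Qin26} and the earlier work of \citet{LST21}. We have
also not treated the companion result of \citet{DCWY19} on the Metropolized
random walk. That chain has no drift, so the cancellation in
Lemma~\ref{lem:minor} does not occur. Bounds for it are given by \citet{ALPW24}
and \citet{AP26}. It would be interesting to know whether Metropolized
Hamiltonian Monte Carlo with several leapfrog steps admits a similar
minorization.

\appendix
\section{Standard facts}\label{app:basic}

\paragraph{Inequality~\eqref{eq:convex}.}
Let $a=\nabla f(x)$ and $b=\nabla f(z)$. Convexity and smoothness give, for
every $y$,
\[
  f(z)+b^\top(y-z)\le f(y)\le f(x)+a^\top(y-x)+\frac L2\norm{y-x}^2 .
\]
Choosing $y=x-(a-b)/L$ and rearranging gives~\eqref{eq:convex}.

\paragraph{The gradient step is $1$-Lipschitz.}
Adding~\eqref{eq:convex} to the same inequality with $x$ and $z$ exchanged
gives $(a-b)^\top(x-z)\ge\norm{a-b}^2/L$. Thus, for $h\le2/L$,
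\[
  \norm{F(x)-F(z)}^2\le\norm{x-z}^2-h\Big(\frac2L-h\Big)\norm{a-b}^2
  \le\norm{x-z}^2 .
\]

\paragraph{Regularity in~\eqref{eq:poincare}.}
The theorem of \citet{BL76} states that
$\Var(g)\le\E_\Pi[\nabla g^\top(\nabla^2f)^{-1}\nabla g]$ when $f$ is $C^2$
with positive definite Hessian and $g$ is $C^1$ with finite variance. This
gives~\eqref{eq:poincare} for smooth $f$ and $g$. In general, apply it to
$f*\phi_\varepsilon$, which is smooth and $m$-strongly convex, and to
$g*\phi_\varepsilon$. By~\eqref{eq:assumption}, we have
$0\le f*\phi_\varepsilon-f\le Ld\varepsilon/2$. As $\varepsilon\to0$, the
function $g*\phi_\varepsilon$ and its gradient stay bounded and converge almost
everywhere to $g$ and $\nabla g$. Dominated convergence then
gives~\eqref{eq:poincare}.

\end{document}
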